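\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{Finite-time output regulation for a reaction-diffusion system
with unknown input delay and quasi-analytic disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study error feedback regulation of a one-dimensional reaction-diffusion
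equation with a constant reaction coefficient and a constant input delay
$\tau>0$. No exosystem is assumed. The reference and the disturbances belong,
uniformly in time, to the Denjoy--Carleman class of a given log-convex sequence
$(M_n)$. With exact measurements, all signals of the class can be regulated with
bounded state and input if and only if $\sum M_{n-1}/M_n=\infty$ and
$M_n^{1/n}=o(n^2)$. In that case a single controller makes the tracking error
vanish in finite time, without knowing the delay, the reaction coefficient or
any bound on the data. It depends continuously on the measurement on bounded
time intervals. With a priori bounds on the parameters and signals, the settling
time can be made arbitrarily close to $2\tau$, and to $\tau$ if the plant is
known. Neither value can be lowered. For a known plant and signals with a known
bound in a complex strip of half-width $b$, noise of size $\nu\le1$ leaves an
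error $O(\nu^\theta)$, and the supremum of the attainable exponents $\theta$ is
$\frac2\pi\arcsin e^{-\pi\tau/(2b)}$.
\end{abstract}

\section{Introduction}

\subsection{Background}

In output regulation, a controller has to make an output follow a reference in
spite of disturbances, while the state stays bounded. These signals are usually
assumed to come from a finite-dimensional linear exosystem. Unknown exosystems
were treated by adaptive methods for heat equations in \cite{GZ,CWY} and for
regular linear systems in \cite{PA}. For reaction-diffusion equations with input
delay, state feedback regulators were designed in \cite{GW,LPT}.

Wang, Han, Liu and Zhao \cite{WHLZ} combined the two difficulties, and theirs is
the work closest to this one. Their main theorem gives exponential decay of the
tracking error of system \eqref{plant} below under three hypotheses: the
reaction coefficient and the delay are known, all signals are sinusoids of one
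unknown frequency, and certain matrix inequalities, one of which involves the
delay, are feasible. A wave equation with output delay is treated in
\cite{WHHZ}.

Later work has relaxed some of these hypotheses in related settings. Li, Fridman
and Weiss \cite{LFW} give finite-dimensional regulators for parabolic equations
with unknown time-varying measurement delay, when the spectrum of the exosystem
is known. Li and Weiss \cite{LW} allow noise and an unknown number of
frequencies in a known band, for a known finite-dimensional plant. Zhao, Wang
and Lan \cite{ZWL} identify a strict-feedback ODE, its linear disturbance model
and its input delay in finite time, using known parameter bounds and a
measurement of the actuator state.

All these results rely on a linear signal model. They do not say which classes
of signals can be regulated at all through a delayed diffusion. The outputs that
the heat equation can track in open loop were characterized by Davron and Lissy
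\cite{DL} in terms of Gevrey regularity of order two. Under delayed feedback the
signals must also be predicted, and this leads to a different condition.

\subsection{Novelties}

We keep the plant and the single measurement of \cite{WHLZ} and strengthen the
main theorem of that paper in three ways.

1) \emph{Signals.} One sinusoid is replaced by a whole Denjoy--Carleman class,
with derivative bounds uniform in time. Theorem \ref{main} determines exactly
which of these classes can be regulated from exact measurements. One such class
contains all finite sums of sinusoids, all bounded band-limited signals, and all
bounded trajectories of analytic nonlinear exosystems of any dimension.

2) \emph{Plant and convergence.} The reaction coefficient and the delay are
arbitrary unknown constants, and there is no feasibility condition. With exact
measurements the error is zero after a finite time. Under a priori bounds on the
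parameters and signals, this time is independent of the initial state. It can
then be brought arbitrarily close to $2\tau$, or to $\tau$ for a known plant,
and both values are sharp.

3) \emph{Noise.} For a known plant and signals with a known bound in a complex
strip, the design tolerates arbitrary bounded noise and unmodelled disturbances.
Theorem \ref{noise} finds the supremum of the H\"older exponents that causal
controllers can attain.

Several ingredients are classical. We solve the regulator equations by the
flatness series of \cite{LMR}, and we use the moment method of \cite{FR} for
null control and state reconstruction. Least squares under an a priori bound is
Miller's approach to ill-posed problems \cite{Mi}. Finite-time least-squares
identification was used for adaptive control of parabolic equations in
\cite{KKC}, and the input-free interval $[0,\tau]$ was exploited for
identification in \cite{ZWL}. Prediction of signals with exponentially decaying
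spectrum is studied in \cite{Do}, and power laws for analytic continuation in
\cite{GH,Tr}. To our knowledge, the solvability criterion, the resulting
regulator and the optimal closed-loop exponent are new.

The design has a cost. Unlike the controller of \cite{WHLZ}, ours is updated at
discrete times and solves an optimization problem at each update. We prove no
noise estimate for the unknown plant.

\subsection{Paper outline}

Section \ref{s2} formulates the problem, builds the feedforward law, the
observer and the controller in turn, and states the results. They are proved in
Section \ref{s3}, apart from two lemmas left to the appendices. Section \ref{s4}
gives examples and Section \ref{s5} concludes.

\section{Statement of main results}\label{s2}

\subsection{Problem formulation}

Let $a\in\R$, $\tau>0$ and $w_0\in L^2(0,1)$, and consider
\begin{equation}\label{plant}
\left\{\begin{array}{l}
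w_t(x,t)=w_{xx}(x,t)+aw(x,t)+d_1(x,t),\quad x\in(0,1),\\
w_x(0,t)=d_2(t),\qquad w_x(1,t)=U(t-\tau)+d_3(t),\\
w(\cdot,0)=w_0,\qquad y_e(t)=w(0,t)-d_4(t),
\end{array}\right.
\end{equation}
with $U(t)=0$ for $t<0$. Here $d_4$ is the reference and $y_e$ is the tracking
error. We write $\|\cdot\|$ for the norm of $L^2(0,1)$. The signal
$d=(d_1,\dots,d_4)$ takes values in $E=L^2(0,1)\times\R^3$, with
$\|d\|_E=\|d_1\|+|d_2|+|d_3|+|d_4|$.

The measurement is $y=y_e$ unless a perturbation is mentioned. A
\emph{perturbation of size $\nu$} adds measurable terms
$\tilde d_1,\tilde d_2,\tilde d_3$ to $d_1,d_2,d_3$ and changes the measurement
to $y=y_e+\eta$, where
\[
\|\tilde d_1(\cdot,t)\|+|\tilde d_2(t)|+|\tilde d_3(t)|+|\eta(t)|\le\nu,
\qquad t\ge0 .
\]

A \emph{controller} is a map from $y\in L^2_{\rm loc}[0,\infty)$ to
$U\in L^\infty_{\rm loc}[0,\infty)$ such that, for each $T$, $U|_{(0,T)}$
depends only on $y|_{(0,T)}$. It is \emph{continuous} if all the induced maps
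$L^2(0,T)\to L^\infty(0,T)$ are continuous. For locally bounded inputs,
\eqref{plant} has a unique weak solution in
$C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$, and $w(0,\cdot)$ is
continuous for $t>0$. Since $\tau>0$, every controller gives a unique global
closed-loop solution, constructed in steps of length $\tau$. We say that
\emph{regulation} holds if
\begin{equation}\label{reg}
\lim_{t\to\infty}y_e(t)=0,\qquad
\sup_{t\ge0}\|w(\cdot,t)\|+\|U\|_{L^\infty(0,\infty)}<\infty .
\end{equation}

Fix numbers $1\le\mu_1\le\mu_2\le\cdots$ and put $M_0=1$,
$M_n=\mu_1\cdots\mu_n$. For $R\ge1$ define
\[
\cD(R)=\{d\in C^\infty([0,\infty);E):\ \|d^{(n)}(t)\|_E\le R^{n+1}M_n
\text{ for all }n\ge0,\ t\ge0\},
\]
and let $\cD=\bigcup_{R\ge1}\cD(R)$. Replacing $M_n$ by $c^nM_n$ does not change
$\cD$, so the normalization $\mu_1\ge1$ is harmless. The signals of \cite{WHLZ}
belong to $\cD$ for every choice of $(M_n)$. The design uses the following
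assumption, which will turn out to be necessary.

\begin{assumption}\label{as}
\textup{(H1)} $\sum_{n\ge1}1/\mu_n=\infty$. \quad
\textup{(H2)} $M_n^{1/n}/n^2\to0$ as $n\to\infty$.
\end{assumption}

We use the Denjoy--Carleman theorem \cite[Section 1.3]{Ho} in the following
form. Let $(L_n)$ be log-convex with $L_0=1$. Consider the smooth functions $f$
on an interval that satisfy $|f^{(n)}|\le C^{n+1}L_n$ for all $n$ on each
compact subinterval, with $C$ depending on $f$ and the subinterval. If
$\sum L_{n-1}/L_n=\infty$, such a function that vanishes on an open subinterval
vanishes identically. If the series converges, there are nonzero such functions
with compact support in any given open interval.

\subsection{Feedforward regulator design}

In the absence of an exosystem, the regulator equations read
\begin{equation}\label{regeq}
\Gamma_t=\Gamma_{xx}+a\Gamma+d_1,\qquad \Gamma_x(0,t)=d_2(t),\qquad
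\Gamma(0,t)=d_4(t).
\end{equation}
Let $(\cV f)(x)=\int_0^x(x-r)f(r)\,dr$ and $q=d_4+xd_2-\cV d_1$, and set
\begin{equation}\label{series}
\Gamma=\sum_{j\ge0}\cV^j(\partial_t-a)^jq,\qquad
u^*(t)=\Gamma_x(1,t)-d_3(t).
\end{equation}
To describe the feedforward input $u^*$, put
\[
N_n=\prod_{j=1}^n\max\{j,\mu_{2j}\},\qquad
m(R)=R\Big(1+\sum_{j\ge0}\frac{(4R)^j\sqrt{M_{2j}}}{(2j)!}\Big),
\]
\[
\cK(R)=\{u\in C^\infty[0,\infty):\ |u^{(n)}(t)|\le m(R)^{n+1}N_n
\text{ for all }n\ge0,\ t\ge0\}.
\]
Call a nonempty set $K\subset C[0,\infty)$ \emph{admissible} if it is convex, it
is compact for locally uniform convergence, and any two of its elements that
agree on an open interval are equal.

\begin{lemma}\label{lreg}
Under Assumption \ref{as}, we have $m(R)<\infty$ and $\sum N_{n-1}/N_n=\infty$,
and $\cK(R)$ is admissible. If $|a|\le R$ and $d\in\cD(R)$, then \eqref{series}
defines a bounded solution of \eqref{regeq}, and $u^*\in\cK(R)$.
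\end{lemma}

The difference $\eps=w-\Gamma$ satisfies
\begin{equation}\label{err}
\left\{\begin{array}{l}
\eps_t=\eps_{xx}+a\eps,\qquad \eps_x(0,t)=0,\\
\eps_x(1,t)=v(t):=U(t-\tau)-u^*(t),\qquad y_e(t)=\eps(0,t).
\end{array}\right.
\end{equation}
Let $\lambda_n=n^2\pi^2$, $\phi_0=1$, and $\phi_n=\sqrt2\cos n\pi x$ for
$n\ge1$. Write
$e^{tA}f=\sum_ne^{(a-\lambda_n)t}\langle f,\phi_n\rangle\phi_n$ and
\[
\Phi(t)=\sum_{n\ge0}\phi_n(1)e^{-\lambda_nt}\phi_n,\qquad
g(t)=\Phi(t)(0)=\frac1{\sqrt{\pi t}}\sum_{j\in\mathbb Z}e^{-(2j+1)^2/(4t)},
\]
where the last equality is Poisson summation. The function $g$ is positive,
bounded and analytic on $(0,\infty)$, and
$\|\Phi(t)\|_\infty\le C(1+t^{-1/2})$. With $\eps(t)=\eps(\cdot,t)$, we have for
$t>s\ge0$
\begin{equation}\label{duh}
\eps(t)=e^{(t-s)A}\eps(s)+(\cB_sv)(t),\qquad
y_e(t)=[e^{(t-s)A}\eps(s)](0)+(\cG_sv)(t),
\end{equation}
where
\[
(\cB_sv)(t)=\int_s^te^{a(t-r)}\Phi(t-r)v(r)\,dr,\qquad
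(\cG_sv)(t)=\int_s^te^{a(t-r)}g(t-r)v(r)\,dr .
\]
We call $[e^{(t-s)A}\eps(s)](0)$ the \emph{free output} of $\eps(s)$. When $a$
is replaced by a trial value $\alpha$, we write $\cG_s^\alpha$.

\begin{lemma}\label{lbi}
For each $h>0$ there are $C>0$ and $\psi_n\in C_c^\infty(0,h)$, $n\ge0$, such
that $\int_0^h\psi_n(t)e^{-\lambda_lt}\,dt=\delta_{nl}$ and
$\|\psi_n\|_\infty\le Ce^{\lambda_nh/2}$.
\end{lemma}

Fix an update period $h>0$ and define
\begin{align*}
(\cC f)(t)&=-e^{at}\sum_{n\ge0}\frac{e^{-\lambda_nh}}{\phi_n(1)}
\langle f,\phi_n\rangle\,\psi_n(h-t),\\
\cO z&=\sum_{n\ge0}\frac{e^{(a-\lambda_n)h}}{\phi_n(0)}
\Big(\int_0^h\psi_n(t)e^{-at}z(t)\,dt\Big)\phi_n .
\end{align*}

\begin{proposition}\label{pnull}
The operators $\cC:L^2(0,1)\to C[0,h]$ and $\cO:L^2(0,h)\to L^2(0,1)$ are
bounded, and are continuous in $a$ in operator norm. For $f\in L^2(0,1)$ and
$z(t)=[e^{tA}f](0)$,
\begin{equation}\label{null}
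e^{hA}f+(\cB_0\cC f)(h)=0,\qquad \cO z=e^{hA}f .
\end{equation}
\end{proposition}

Thus $\cC$ steers \eqref{err} to zero in time $h$, and $\cO$ recovers a state
from its free output. It remains to find $a$, $\tau$ and $u^*$.

\subsection{Error-based observer design}

For $I=[s,t]$, let $\cN_I$ be the closed span in $L^2(I)$ of the functions
$r\mapsto e^{-\lambda_nr}$, $n\ge0$. The seminorm
\[
|z|_{a,I}=\operatorname{dist}_{L^2(I)}\big(e^{-a(\cdot-s)}z,\ \cN_I\big)
\]
vanishes on free outputs, so it removes the unknown state from \eqref{duh}. The
next lemma shows that it does not remove the input.

By a \emph{test function} we mean a compactly supported, possibly
complex-valued $\chi$ with $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$ for some
$C$ and all $j$. There are test functions that are nonnegative bumps of
arbitrarily small support, and cut-off functions are obtained from them by
convolution. Put
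\[
[\chi]=\sum_{j\ge0}\frac{2^j\|\chi^{(j)}\|_\infty}{(2j)!}<\infty .
\]

\begin{lemma}\label{ltest}
\textup{(i)} Every element of $\cN_I$ is analytic in the interior of $I$.

\textup{(ii)} If $v\in L^\infty(I)$ and $\chi$ is a test function supported in
the interior of $I$, then
\[
\Big|\int_Ie^{-a(r-s)}v(r)\chi(r)\,dr\Big|\le|I|^{1/2}\,[\chi]\,|\cG_sv|_{a,I}.
\]
In particular, $|\cG_sv|_{a,I}=0$ implies $v=0$ a.e.\ on $I$.
\end{lemma}

Let $t_k=kh$. At step $k\ge1$ the observer uses a window $I_k=[s_k,t_k]$ with
$0\le s_k\le t_{k-1}$, an admissible set $K_k$, and the misfit
\[
J_k(\alpha,\sigma,u)=\big|\,y-\cG^\alpha_{s_k}\big(U(\cdot-\sigma)-u\big)\big|_{\alpha,I_k}.
\]
Choose $R_0\ge\max\{1,2/h\}$ and put $R_k=R_0+k$. There are two designs.

\emph{Design A (known plant).} Take $U=0$ on $[0,h)$ and
$(\hat a_k,\hat\tau_k)=(a,\tau)$. Any windows and admissible sets may be used.
The default choice is $s_k=t_{k-1}$ and $K_k=\cK(R_k)$.

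\emph{Design B (unknown plant, under Assumption \ref{as}).} Take $U=1$ on
$[0,h)$, $s_k=0$ and $K_k=\cK(R_k)$. On the nondegenerate rectangle
$\Lambda_k=[-R_k,R_k]\times[1/R_k,\,t_k-h/2]$ define
\[
j_k(\alpha,\sigma)=\min_{u\in K_k}J_k(\alpha,\sigma,u),\qquad
j_k^*=\min_{\Lambda_k}j_k .
\]
If $j_k^*=0$, let $(\hat a_k,\hat\tau_k)$ be the zero of $j_k$. Otherwise let it
be the barycentre of $\Lambda_k$ for the weight $\max\{2j_k^*-j_k,0\}$. We take
a barycentre because a minimizer need not depend continuously on the data.

In both designs the feedforward input is estimated by the convex problem
\begin{equation}\label{ls}
\hat u_k=\operatorname*{arg\,min}_{u\in K_k}J_k(\hat a_k,\hat\tau_k,u).
\end{equation}

\begin{proposition}\label{pobs}
In both designs, $(\hat a_k,\hat\tau_k,\hat u_k)$ is well defined for all data
$(y,U)\in L^2(0,t_k)\times L^\infty(0,t_k)$ such that $U$ has the prescribed
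value on $[0,h)$, and it depends continuously on these data. Suppose that the
data come from \eqref{err}, that $u^*\in K_k$, and, in Design B, that
$(a,\tau)\in\Lambda_k$. Then $(\hat a_k,\hat\tau_k,\hat u_k)=(a,\tau,u^*)$.
\end{proposition}

\subsection{Error-based control design}

At time $t_k$ the function $\hat v_k=U(\cdot-\hat\tau_k)-\hat u_k$ is known on
$[t_{k-1},t_k+\hat\tau_k]$. We predict the error state one delay ahead and apply
the corresponding null control:
\begin{equation}\label{law}
\left\{\begin{array}{l}
z_k(r)=(y-\cG_{t_{k-1}}\hat v_k)(t_{k-1}+r),\quad 0<r<h,\\[2pt]
\hat\eps_k=e^{\hat\tau_kA}\cO z_k+(\cB_{t_{k-1}}\hat v_k)(t_k+\hat\tau_k),\\[2pt]
U(t)=\hat u_k(t+\hat\tau_k)+(\cC\hat\eps_k)(t-t_k),\quad t_k\le t<t_{k+1}.
\end{array}\right.
\end{equation}
All operators in \eqref{law} are formed with $\hat a_k$ in place of $a$.

\begin{lemma}\label{lstep}
In both designs, \eqref{law} defines a continuous controller. If
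$(\hat a_k,\hat\tau_k)=(a,\tau)$, then under a perturbation of size $\nu\ge0$
the difference $\eps=w-\Gamma$, with $\Gamma$ formed from the unperturbed $d$,
satisfies
\begin{equation}\label{step}
\|\hat\eps_k-\eps(t_k+\tau)\|+\|\eps(t_{k+1}+\tau)\|
\le C\Big(\nu+\max_{[t_{k-1},\,t_{k+1}+\tau]}|\hat u_k-u^*|\Big).
\end{equation}
The constant $C$ depends only on $a$, $\tau$ and $h$.
\end{lemma}

The right side of \eqref{step} contains neither earlier states nor earlier
inputs. Errors made before the estimates become exact are therefore erased. We
can now state the main theorem.

\begin{theorem}\label{main}
For system \eqref{plant} without perturbations, the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] Conditions \textup{(H1)} and \textup{(H2)} hold.
\item[\textup{(ii)}] For some $a\in\R$ and $\tau>0$, some controller achieves
\eqref{reg} for $w_0=0$ and all $d\in\cD$.
\item[\textup{(iii)}] There is one continuous controller such that, for all
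$a\in\R$, $\tau>0$, $w_0\in L^2(0,1)$ and $d\in\cD$, \eqref{reg} holds and
$y_e(t)=0$ for all $t\ge T$, with some finite $T=T(a,\tau,d)$.
\end{itemize}
Under \textup{(i)}, Design B is such a controller. If $|a|\le R_0$,
$\tau\ge1/R_0$ and $d\in\cD(R_0)$, one can take
\[
T=2\tau+3h .
\]
Under \textup{(i)}, Design A with the default choice has the property in
\textup{(iii)} for the pair $(a,\tau)$ used to build it. If $|a|\le R_0$ and
$d\in\cD(R_0)$, one can take $T=\tau+2h$.
\end{theorem}

We turn to perturbations. Let
$S_b=\{z\in\mathbb C:|\operatorname{Im}z|<b\}$. Let $\cA(b,B)$ be the set of
signals $d$ that extend holomorphically to $S_b$, with values in the
complexification of $E$ and norm at most $B$. These signals belong to $\cD$ for
$M_n=n!$, so $\Gamma$ and $u^*$ are defined.

\begin{theorem}\label{noise}
Let $a\in\R$ and $\tau,b,B>0$ be known, and put
\[
\theta_*=\frac2\pi\arcsin e^{-\pi\tau/(2b)}.
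\]
\begin{itemize}
\item[\textup{(i)}] Let $0<\theta<\theta_*$ and $T>\tau$. There are a controller
of Design A, with windows of bounded length, and constants $C,T_1$ with the
following property. For all $w_0\in L^2(0,1)$, all $d\in\cA(b,B)$, all $\nu\ge0$
and all perturbations of size $\nu$,
\begin{equation}\label{iss}
|y_e(t)|+\|w(\cdot,t)-\Gamma(\cdot,t)\|+|U(t-\tau)-u^*(t)|
\le C(\nu^\theta+\nu),\qquad t\ge T_1 .
\end{equation}
If $\nu=0$, the left side vanishes for $t\ge T$.
\item[\textup{(ii)}] There are $c,\nu_0>0$ with the following property. For
every controller and every $\nu\in(0,\nu_0)$, there are $d\in\cA(b,B)$ and a
measurement noise with $|\eta|\le\nu$ such that, for $w_0=0$,
\[
\limsup_{t\to\infty}|y_e(t)|\ge c\,\nu^{\theta_*}.
\]
\end{itemize}
\end{theorem}

The last result shows that the factor $2$ in Theorem \ref{main}, and some a
priori restriction on the signals in Theorem \ref{noise}, are unavoidable.

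\begin{proposition}\label{psharp}
Let $a\in\R$ and $w_0=0$.
\begin{itemize}
\item[\textup{(i)}] Let $d(t)=(0,0,\sin t,0)$, $0<\tau_1<\tau_2<\tau_1+2\pi$ and
$0<T<2\tau_1$. No controller gives $y_e=0$ on $[T,\infty)$ for both delays
$\tau_1$ and $\tau_2$.
\item[\textup{(ii)}] Fix $\tau>0$. Suppose that a continuous controller achieves
\eqref{reg} whenever $d_1=d_2=d_3=0$ and $d_4$ is a finite sum of sinusoids.
Then for each $\nu>0$ there is a measurement noise with $|\eta|\le\nu$ that
makes $U$ unbounded when $d=0$.
\end{itemize}
\end{proposition}

\begin{remark}
No controller influences $y_e$ on $[0,\tau]$, so a settling time below $\tau$
cannot be guaranteed. By Proposition \ref{psharp}(i) with
$\tau_2-\tau_1<\delta/2$, no single controller guarantees the settling time
$2\tau-\delta$, $\delta>0$, on an interval of delays. Since $h$ is arbitrary,
the values $\tau$ and $2\tau$ approached in Theorem \ref{main} are sharp.
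\end{remark}

\section{Proof of main results}\label{s3}

\subsection{Proof of Lemma \ref{lreg}}

By (H2), $(\sqrt{M_{2j}})^{1/j}=o(j^2)$, whereas $((2j)!)^{1/j}\ge(2j/e)^2$. The
root test gives $m(R)<\infty$.

The numbers $N_{j-1}/N_j=\min\{1/j,1/\mu_{2j}\}$ are nonincreasing. If their sum
were finite, they would be $o(1/j)$, and hence equal to $1/\mu_{2j}$ for large
$j$. By monotonicity $\sum1/\mu_j$ would converge, contrary to (H1). Hence
$\sum N_{j-1}/N_j=\infty$. The set $\cK(R)$ is convex and contains $0$. It is
compact by the Arzel\`a--Ascoli theorem, applied to all derivatives. Since
$(N_n)$ is log-convex, the Denjoy--Carleman theorem shows that $\cK(R)$ is
admissible.

Give $C^1[0,1]$ the norm $\max\{\|f\|_\infty,\|f'\|_\infty\}$. For $j\ge1$, the
norm of $\cV^j$ on this space is at most $1/(2j-1)!\le2^j/(2j)!$. The binomial
formula and the log-convexity of $(M_n)$ give
\[
\|\partial_t^n(\partial_t-a)^jq\|_{C^1}\le R^{n+1}(2R)^jM_{n+j}
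\le R^{n+1}(2R)^j\sqrt{M_{2n}M_{2j}} .
\]
Moreover $M_n\le\sqrt{M_{2n}}\le N_n$. Thus the series \eqref{series} and all
its time derivatives converge in $C^1[0,1]$, uniformly in $t$, and
\[
\|\partial_t^n\Gamma(\cdot,t)\|_{C^1}+|d_3^{(n)}(t)|\le m(R)R^nN_n .
\]
As $R\le m(R)$, we get $u^*\in\cK(R)$. Finally,
$\Gamma=q+\cV(\Gamma_t-a\Gamma)$, which is the integrated form of \eqref{regeq}.
\qed

\subsection{Proof of Proposition \ref{pnull}}

By Lemma \ref{lbi}, the $n$th term of either series has operator norm at most
$Ce^{-\lambda_nh/2}$, locally uniformly in $a$. This gives boundedness and
continuity. The $l$th Fourier coefficient of $(\cB_0\cC f)(h)$ is
\[
-\phi_l(1)e^{ah}\sum_n\frac{e^{-\lambda_nh}}{\phi_n(1)}\langle f,\phi_n\rangle
\int_0^he^{-\lambda_l(h-t)}\psi_n(h-t)\,dt
=-e^{(a-\lambda_l)h}\langle f,\phi_l\rangle ,
\]
which proves the first identity. The series
$e^{-at}z(t)=\sum_l\phi_l(0)\langle f,\phi_l\rangle e^{-\lambda_lt}$ converges
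absolutely in $L^2(0,h)$, because $\sum_{l\ge1}1/\lambda_l<\infty$. Its integral
against $\psi_n$ is $\phi_n(0)\langle f,\phi_n\rangle$, which proves the second.
\qed

\subsection{Proof of Proposition \ref{pobs}}

Translation is continuous in $L^2$. Hence $J_k$ is jointly continuous in
$(\alpha,\sigma,u)$ and the data, and all the minima are attained.

\emph{Step 1: the minimizer in \eqref{ls} is unique.} For fixed
$(\alpha,\sigma)$, $J_k$ is the Hilbert norm of an affine function of $u$ with
values in $\cN_{I_k}^\perp$. Since $K_k$ is convex, this affine function takes
the same value at any two minimizers $u,u'$. Thus
$|\cG^\alpha_{s_k}(u-u')|_{\alpha,I_k}=0$. Lemma \ref{ltest}(ii) gives $u=u'$ on
$I_k$, and admissibility gives $u=u'$ everywhere.

\emph{Step 2: in Design B, $j_k$ has at most one zero.} Write
$g_\alpha(t)=e^{\alpha t}g(t)$. If $J_k(\alpha,\sigma,u)=0$, then for some
$z\in\cN_{I_k}$,
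\begin{equation}\label{split}
y=f+\cG_0^\alpha U(\cdot-\sigma)\quad\text{a.e.\ on }(0,t_k),\qquad
f=e^{\alpha t}z-\cG^\alpha_0u .
\end{equation}
We claim that $|f^{(n)}|\le C^{n+1}N_n$ on each compact subinterval of
$(0,t_k)$. For $e^{\alpha t}z$ this follows from Lemma \ref{ltest}(i) and
$n!\le N_n$. For the other term, use
\[
(\cG_0^\alpha u)^{(n)}(t)=\int_0^tg_\alpha(r)u^{(n)}(t-r)\,dr
+\sum_{j=0}^{n-1}g_\alpha^{(n-1-j)}(t)\,u^{(j)}(0).
\]
The function $g_\alpha$ is analytic on $(0,\infty)$, and
$(n-1-j)!\,N_j\le N_{n-1-j}N_j\le N_n$. This proves the claim.

Suppose that $(\alpha',\sigma')$ is another zero, with corresponding function
$\tilde f$ in \eqref{split}, and that $\sigma\le\sigma'$. Both input terms
vanish on $(0,\sigma)$, so $f=\tilde f$ there. By the Denjoy--Carleman theorem,
$f=\tilde f$ on $(0,t_k)$. The two input terms are continuous, so they also
agree on $(0,t_k)$. Recall that $U=1$ on $[0,h)$ and $\sigma+h/2\le t_k$.
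Therefore
\[
\int_0^{t-\sigma}g_\alpha(r)\,dr=\int_0^{\max\{t-\sigma',0\}}g_{\alpha'}(r)\,dr,
\qquad \sigma<t<\sigma+h/2 .
\]
The left side is positive, which forces $\sigma'=\sigma$. Differentiation then
gives $g_\alpha=g_{\alpha'}$ on $(0,h/2)$, so $\alpha=\alpha'$.

\emph{Step 3: continuity.} In Design B, compactness shows that
$j_k\in C(\Lambda_k)$ depends continuously on the data. At data with $j_k^*>0$
the weight has positive integral, so the barycentre is defined and continuous.
Now take data with $j_k^*=0$, and let $V$ be an open disc centred at the zero of
$j_k$. Then $j_k\ge c>0$ on $\Lambda_k\setminus V$. For all sufficiently close
data, $j_k>c/2>2j_k^*$ on $\Lambda_k\setminus V$. Hence the estimate, whether a
zero or a barycentre, lies in $\overline V$. So $(\hat a_k,\hat\tau_k)$ is
continuous.

In either design, along a convergent sequence of data, every limit point of
$\hat u_k$ in the compact set $K_k$ minimizes the limiting problem. By Step 1,
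$\hat u_k$ is continuous.

\emph{Step 4: exactness.} By \eqref{duh}, $J_k(a,\tau,u^*)=0$. The last
assertion follows from Steps 1 and 2. \qed

\subsection{Proof of Lemma \ref{lstep}}

The input on $[t_k,t_{k+1})$ is bounded and uses only data on $(0,t_k)$. The
last term of $\hat\eps_k$ equals
\[
\int_0^{h+\hat\tau_k}e^{\hat a_kr}\Phi(r)
\big(U(t_k-r)-\hat u_k(t_k+\hat\tau_k-r)\big)\,dr .
\]
It is continuous in the data by Proposition \ref{pobs} and dominated
convergence. The other terms of \eqref{law} are continuous by Propositions
\ref{pnull} and \ref{pobs} and the strong continuity of the semigroup. Induction
on $k$ shows that the controller is continuous.

On a time interval of bounded length, the response to
$(\tilde d_1,\tilde d_2,\tilde d_3)$ from the zero state has $n$th Fourier
coefficient $O(\nu/(1+\lambda_n))$. It is therefore $O(\nu)$ uniformly in $x$.
So, for $t-s$ bounded, both formulas in \eqref{duh} hold up to terms $O(\nu)$,
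and the second also holds with $y$ in place of $y_e$.

Put $e_k=\hat u_k-u^*$, so that $\hat v_k=v-e_k$. Then $z_k$ is the free output
of $\eps(t_{k-1})$ plus $(\cG_{t_{k-1}}e_k)(t_{k-1}+\cdot)+O(\nu)$. By
\eqref{duh} and the second identity in \eqref{null},
\[
\hat\eps_k-\eps(t_k+\tau)
=e^{\tau A}\cO\big[(\cG_{t_{k-1}}e_k)(t_{k-1}+\cdot)\big]
-(\cB_{t_{k-1}}e_k)(t_k+\tau)+O(\nu).
\]
Next, \eqref{law} gives
\begin{equation}\label{vk}
v(t)=e_k(t)+(\cC\hat\eps_k)(t-t_k-\tau),\qquad t_k+\tau\le t<t_{k+1}+\tau .
\end{equation}
By the first identity in \eqref{null},
\[
\eps(t_{k+1}+\tau)=e^{hA}\big(\eps(t_k+\tau)-\hat\eps_k\big)
+(\cB_{t_k+\tau}e_k)(t_{k+1}+\tau)+O(\nu).
\]
These two expressions give \eqref{step}. \qed

\subsection{Proof of Theorem \ref{main}}\label{pmain}

The implication (iii)$\Rightarrow$(ii) is immediate.

\emph{Step 1: \textup{(i)} implies \textup{(iii)} and the time bounds.} Since
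$R_k\to\infty$, there is $k_0$, independent of $w_0$, such that $|a|\le R_k$,
$d\in\cD(R_k)$ and, in Design B, $(a,\tau)\in\Lambda_k$ for all $k\ge k_0$. By
Lemma \ref{lreg} and Proposition \ref{pobs}, the estimates are exact for
$k\ge k_0$. Then \eqref{step} gives $\hat\eps_k=\eps(t_k+\tau)=0$ for all
$k>k_0$. By \eqref{vk} and \eqref{duh},
\[
U(t-\tau)=u^*(t),\qquad w(\cdot,t)=\Gamma(\cdot,t),\qquad y_e(t)=0,
\qquad t\ge t_{k_0}+h+\tau .
\]
The functions $\Gamma$ and $u^*$ are bounded, and $\|w(\cdot,t)\|$ and $U$ are
locally bounded. So \eqref{reg} holds.

Under the stated a priori bounds we may take $k_0=1$ in Design A, which gives
$T=\tau+2h$. In Design B we may take the first $k_0$ with $t_{k_0}\ge\tau+h/2$.
Then $t_{k_0}+h+\tau<2\tau+3h$.

\emph{Step 2: references that cannot be predicted.} Fix any controller, and let
$w_0=0$ and $d_1=d_2=d_3=0$. Let $F:\R\to\R$ be continuous with
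$|F(t)|\le Ce^{-t^2}$. For signs $c_j\in\{-1,1\}$, $j\ge1$, put
\begin{equation}\label{adv}
d_4(t)=\sum_{j\ge1}c_jF(t-j\tau),\qquad
\eta(t)=\sum_{j\ge1,\ j\tau\ge t}c_jF(t-j\tau).
\end{equation}
The measurement is then
\[
y(t)=w(0,t)-\sum_{j\ge1,\ j\tau<t}c_jF(t-j\tau).
\]
By causality and induction on $j$, the functions $y$ and $U$ on $(0,j\tau)$
depend only on $c_1,\dots,c_{j-1}$. The same is then true of $w(0,\cdot)$ on
$[0,(j+1)\tau]$. Hence $y((j+1)\tau)=X_j-c_jF(\tau)$, where $X_j$ depends only
on $c_1,\dots,c_{j-1}$. Choosing the signs successively, we obtain
\begin{equation}\label{low}
|y((j+1)\tau)|\ge|F(\tau)|\qquad\text{for all }j\ge1 .
\end{equation}

\emph{Step 3: \textup{(ii)} implies \textup{(H1)}.} Suppose that (H1) fails. The
Denjoy--Carleman theorem and a translation give a function $F$ supported in
$(0,2\tau)$ with $F(\tau)\ne0$ and $|F^{(n)}|\le C^{n+1}M_n$. In \eqref{adv} we
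then have $\eta=0$. Also $d\in\cD$, since at most two terms are nonzero at any
time. So \eqref{low} contradicts \eqref{reg}.

\emph{Step 4: the input needed to track one frequency.} Let $d_1=d_2=d_3=0$, and
let $d_4$ be a sum of sinusoids with summable amplitudes. Define the entire
function $D(s)=\sqrt s\sinh\sqrt s$. For $\omega>0$ let $\kappa^2=i\omega-a$.
Testing \eqref{plant} with $\cosh\kappa(1-x)$ gives
\[
\frac d{dt}\Big(e^{-i\omega t}\int_0^1w(x,t)\cosh\kappa(1-x)\,dx\Big)
=e^{-i\omega t}\big(U(t-\tau)-D(i\omega-a)\,w(0,t)\big).
\]
Assume \eqref{reg}, average over $[0,T]$ and let $T\to\infty$. The left side
tends to zero, and $w(0,t)$ may be replaced by $d_4(t)$. If $d_4$ has amplitude
$c_\omega\ge0$ at the frequency $\omega$, we get
$\frac12c_\omega|D(i\omega-a)|\le\|U\|_\infty$. Since
$|\operatorname{Re}\kappa|\sim\sqrt{\omega/2}$ as $\omega\to\infty$, there is
$\omega_0=\omega_0(a)$ such that
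\begin{equation}\label{freq}
\tfrac12\,c_\omega\,e^{\frac12\sqrt\omega}\le\|U\|_\infty,\qquad \omega\ge\omega_0 .
\end{equation}

\emph{Step 5: \textup{(ii)} implies \textup{(H2)}.} Let
$P(r)=\sup_{n\ge0}r^n/M_n\in[1,\infty]$ for $r>0$. As $(\mu_n)$ is
nondecreasing, $P(\mu_n)=\mu_n^n/M_n$. Suppose that
$p_L:=\inf_{r>0}P(r)e^{-L\sqrt r}$ is positive for every $L>0$. Then
\[
M_n\le p_L^{-1}\mu_n^ne^{-L\sqrt{\mu_n}}\le p_L^{-1}(2n)!\,L^{-2n}.
\]
So $\limsup M_n^{1/n}/n^2\le4/L^2$ for every $L$, which is (H2).

Hence, if (H2) fails, then $p_L=0$ for some $L$. Since $P\ge1$, there is a
strictly increasing sequence $r_j\ge j^2$ with $P(r_j)\le e^{L\sqrt{r_j}}$. Put
\[
\omega_j=4(L+1)^2r_j,\qquad
d_4(t)=\sum_{j\ge1}\frac{\cos\omega_jt}{2^jP(r_j)} .
\]
Then $|d_4^{(n)}|\le(2L+2)^{2n}M_n$, so $(0,0,0,d_4)\in\cD$. By \eqref{freq},
regulation would give $\|U\|_\infty\ge2^{-j-1}e^{\sqrt{r_j}}\ge2^{-j-1}e^j$ for
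all large $j$. This is impossible. \qed

\subsection{Proof of Theorem \ref{noise}}

For $\beta>0$, the function
\[
Z_\beta(z)=\frac2\pi\arccos e^{-\pi z/(2\beta)}
\]
maps $S_\beta\setminus(-\infty,0]$ conformally onto
$\{0<\operatorname{Re}Z<1\}$. Its limits from the two sides of the slit
$(-\infty,0]$ are purely imaginary and opposite. Thus
$\vartheta_\beta=1-\operatorname{Re}Z_\beta$ is continuous on
$\overline{S_\beta}$ and harmonic off the slit. It equals $1$ on the slit and
$0$ on $\partial S_\beta$. For $x\ge0$ it equals
$\frac2\pi\arcsin e^{-\pi x/(2\beta)}$, which decreases to $0$. In particular
$\theta_*=\vartheta_b(\tau)$.

\medskip
\emph{Proof of \textup{(i)}.} Choose $\beta<b$ close to $b$, $\gamma<1$ close to
$1$, $h<(T-\tau)/2$ small and $W>2h$ large, so that
\begin{equation}\label{par}
\vartheta_\beta(\tau+2h)-\vartheta_\beta(W-2h)\ge\theta/\gamma .
\end{equation}
For $d\in\cA(b,B)$, Cauchy's estimates give
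\[
\|(\partial_t-a)^jq\|_{C^1}\le B\,j!\,\big(|a|+(b-\beta)^{-1}\big)^j
\quad\text{on }S_\beta .
\]
So \eqref{series} converges uniformly on $S_\beta$, and $u^*$ is holomorphic
there with $|u^*|\le m_0$, where $m_0$ is independent of $d$. Let $K$ consist of
the restrictions to $[0,\infty)$ of the holomorphic functions on $S_\beta$ that
are real on $\R$ and bounded by $m_0$. By Montel's theorem and the identity
theorem, $K$ is admissible.

Use Design A with $K_k=K$ and $s_k=\max\{0,t_k-W\}$. If $\nu=0$, Step 1 of
Section \ref{pmain} applies with $k_0=1$ and proves the last assertion of (i).

Now let $\nu>0$ and $t_k\ge W$. The constants below are independent of $k$,
$w_0$, $d$, $\nu$ and the perturbation. As in the proof of Lemma \ref{lstep},
\eqref{duh} holds on $I_k$ up to $O(\nu)$, so $J_k(a,\tau,u^*)\le C\nu$. By
minimality, $e_k=\hat u_k-u^*$ satisfies
\begin{equation}\label{res}
|\cG_{s_k}e_k|_{a,I_k}\le J_k(a,\tau,\hat u_k)+J_k(a,\tau,u^*)\le2C\nu .
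\end{equation}
Put $\zeta(z)=e_k(t_k+z)$. This function is holomorphic on $S_\beta$ and bounded
by $2m_0$.

\emph{Step 1: estimate inside the window.} Fix a test function $\chi$ supported
in $(-W,0)$ and equal to $1$ on $[h-W,-h]$. Put
$f(r)=\chi(r)e^{-a(r+W)}\zeta(r)$, and let $\widehat f$ be its Fourier
transform. Leibniz's rule and $\binom jl\le\binom{2j}{2l}$ give
$[\chi e^{-i\xi\cdot}]\le[\chi]\cosh\sqrt{2|\xi|}$ for $\xi\in\R$. By Lemma
\ref{ltest}(ii) and \eqref{res},
\[
|\widehat f(\xi)|\le C\nu\,e^{\sqrt{2|\xi|}} .
\]
Cauchy's estimates for $\zeta$ give $\|f^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$.
Integrating by parts $j$ times and optimizing in $j$, we also have
\[
|\widehat f(\xi)|\le Ce^{-c|\xi|^{2/3}} .
\]
The product of the first bound to the power $\gamma$ and the second to the power
$1-\gamma$ is integrable in $\xi$. Fourier inversion therefore gives
$\|f\|_\infty\le C\nu^\gamma$. Hence
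\[
\delta:=\frac1{2m_0}\max_{[h-W,\,-h]}|\zeta|\le\min\{1,C\nu^\gamma\}.
\]

\emph{Step 2: extrapolation.} If $\delta=0$, then $\zeta=0$. Otherwise put
$H(z)=\vartheta_\beta(z+h)-\vartheta_\beta(z+W-h)$. This function is bounded and
harmonic on $\Omega=S_\beta\setminus(-\infty,-h]$. It vanishes on
$\partial S_\beta$ and on $(-\infty,h-W]$, and it is at most $1$ on $[h-W,-h]$.
Therefore
\[
\log\frac{|\zeta|}{2m_0}-H\log\delta
\]
is subharmonic and bounded above on $\Omega$, and its upper limit is nonpositive
at every finite boundary point. By the Phragm\'en--Lindel\"of principle it is
nonpositive on $\Omega$. By \eqref{par}, $H\ge\theta/\gamma$ on $[-h,\tau+h]$.
Consequently
\[
\max_{[t_{k-1},\,t_{k+1}+\tau]}|e_k|\le2m_0\,\delta^{\theta/\gamma}\le C\nu^\theta .
\]

\emph{Step 3: the closed loop.} Let $k_1$ be the first index with
$t_{k_1}\ge W$, and put $\rho=\nu^\theta+\nu$. By \eqref{step},
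$\|\eps(t_k+\tau)\|+\|\hat\eps_k\|\le C\rho$ for all $k>k_1$. Then \eqref{vk}
and the perturbed form of \eqref{duh} give $|v(t)|+\|\eps(t)\|\le C\rho$ for
$t\ge t_{k_1+1}+\tau$. Finally, $e^{hA}$ is bounded from $L^2(0,1)$ to $C[0,1]$.
The second formula in \eqref{duh}, with $s=t-h$, gives $|y_e(t)|\le C\rho$ for
$t\ge T_1:=t_{k_1+2}+\tau$. This proves \eqref{iss}.

\medskip
\emph{Proof of \textup{(ii)}.} Choose $c_*>0$ such that
\[
c_*e^{b^2}\sup_{x\in\R}\sum_{j\in\mathbb Z}e^{-(x-j\tau)^2}\le\min\{1,B\}.
\]
For $0<\nu<1$ put
\[
F(z)=c_*\,\nu\,e^{-z^2}\cosh\big(Z_b(z)\log(1/\nu)\big).
\]
Since $\cosh$ is even, $F$ is continuous across the slit. By Morera's theorem it
is holomorphic on $S_b$. It is real on $\R$, and
\[
|F(z)|\le c_*e^{b^2-(\operatorname{Re}z)^2}\ \ (z\in S_b),\qquad
|F(t)|\le c_*\nu e^{-t^2}\ \ (t\le0),\qquad
F(\tau)\ge\tfrac12c_*e^{-\tau^2}\nu^{\theta_*}.
\]
For every choice of signs, \eqref{adv} therefore gives
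$(0,0,0,d_4)\in\cA(b,B)$ and $|\eta|\le\nu$. For the signs chosen in
\eqref{low},
\[
\limsup_{t\to\infty}|y_e(t)|\ge\tfrac12c_*e^{-\tau^2}\nu^{\theta_*}-\nu .
\]
As $\theta_*<1$, this proves (ii) for small $\nu$. \qed

\subsection{Proof of Proposition \ref{psharp}}

(i) Here $\Gamma=0$ and $u^*(t)=-\sin t$. The two closed loops have the same
measurement on $(0,\tau_1)$, and hence the same input there. Suppose that
$y_e=0$ on $[T,\infty)$ in both. By \eqref{duh}, $|\cG_Tv|_{a,[T,t]}=0$ for all
$t>T$. Lemma \ref{ltest}(ii) gives $v=0$ a.e.\ on $(T,\infty)$. So in the loop
with delay $\tau_i$ we have $U(r)=u^*(r+\tau_i)$ for a.e.\ $r>T-\tau_i$. It
follows that $\sin(r+\tau_1)=\sin(r+\tau_2)$ on the nonempty interval
$(\max\{0,T-\tau_1\},\tau_1)$. This contradicts $0<\tau_2-\tau_1<2\pi$.

(ii) Let $X$ be the closed ball of radius $\nu$ in the uniform closure of the
finite sums of sinusoids on $[0,\infty)$. Let $X_l$ be the set of noises
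$\eta\in X$ that give $\|U\|_\infty\le l$ when $d=0$. By the method of steps,
$\eta\mapsto U|_{(0,T)}$ is continuous for each $T$, so $X_l$ is closed.

Suppose that $X=\bigcup_{l\ge1}X_l$. By Baire's theorem, some $X_l$ has an
interior point in $X$. It then contains $\eta_0+c\cos\omega t$ for all $\omega$,
where $\eta_0$ is a fixed finite sum of sinusoids of norm less than $\nu$ and
$c>0$ is fixed and small. The noise $\eta$ with $d=0$ produces the same $(w,U)$
as the reference $d_4=-\eta$ without noise. So \eqref{freq} gives
$\frac12c\,e^{\frac12\sqrt\omega}\le l$ for all large $\omega$, a contradiction.
\qed

\section{Examples}\label{s4}

The statements in this section follow from the theorems. No simulations are
reported.

\emph{The test case of \cite{WHLZ}.} There $\tau=0.2$, $a\in\{0.5,1.5\}$ and
$d=(5x\sin0.5t,\ \sin0.5t,\ 0,\ 2\cos0.5t)$. This signal lies in $\cD(6)$ for
$M_n=n!$. Take $h=0.05$ and $R_0=40$. For every initial state, the error is zero
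for $t\ge0.3$ under Design A, and for $t\ge0.55$ under Design B. Since $d$ is
bounded on every strip $S_b$, and $\theta_*\to1$ as $b\to\infty$, Theorem
\ref{noise} provides a controller for each exponent $\theta<1$. For general
signals in $\cA(1,B)$ and the same delay, $\theta_*\approx0.52$.

\emph{Signals without a linear model.} The sequence $M_n=n!$ satisfies
Assumption \ref{as}. Its class contains all bounded band-limited signals, by
Bernstein's inequality. It also contains signals of drifting frequency, such as
$\sin(t+\log(1+t))$. Next, let $p$ be a bounded solution of $\dot p=f(p)$, with
$f$ real-analytic on $\R^l$. Let $d$ be a finite combination of vectors of $E$
whose coefficients are real-analytic functions on $\R^l$, evaluated at $p(t)$.
The orbit has compact closure, so $d$ extends holomorphically, with a common
bound, to discs of a common radius about all $t\ge0$. Hence $d\in\cD$. One
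controller thus regulates all these signals, including those of the van der Pol
and Lorenz systems.

\emph{The boundary of solvability.} The choice $\mu_n=n\log(n+e)$ satisfies
Assumption \ref{as}. The choice $\mu_n=n\log^2(n+e)$ violates (H1), and so does
every Gevrey class $M_n=(n!)^s$ with $s>1$. These classes cannot be regulated,
however small the delay. Condition (H2) does not follow from (H1). Indeed, let
$n_1=\mu_1=1$, $n_{j+1}=n_j+n_j^6$, and $\mu_n=n_j^6$ for $n_j<n\le n_{j+1}$.
Each block contributes $1$ to $\sum1/\mu_n$, while
$M_{2n_j}^{1/(2n_j)}\ge n_j^3$.

\section{Conclusion}\label{s5}

For the delayed reaction-diffusion system \eqref{plant} with exact measurements,
a Denjoy--Carleman class can be regulated exactly when two conditions hold.
Condition (H1) allows the signals to be predicted across the delay, and (H2)
allows them to be tracked through the diffusion with a bounded input. Under
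these conditions the error can be removed in finite time, even when the delay
and the reaction coefficient are unknown. For a known plant and signals with a
known bound in a strip, the best exponent of noise sensitivity depends only on
the ratio of the delay to the width of the strip.

Three questions remain open. We do not know whether the endpoint
$\theta=\theta_*$ is attained in \eqref{iss}. We have no analogue of \eqref{iss}
when $(a,\tau)$ is only known to lie in a compact set. Finally, a numerical
implementation would require a study of the discretization of the observer and
of its conditioning for small $h$.

\appendix

\section{Proof of Lemma \ref{lbi}}

Biorthogonal families of this kind go back to \cite{FR}. We give a direct
construction. Let $Q(s)=\sum_jq_js^j$ with $|q_j|\le2^j/(2j)!$, and let $\chi$
be a test function. The series $Q(-\partial)\chi=\sum_jq_j(-1)^j\chi^{(j)}$
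converges uniformly with all its derivatives, and its sum is supported in the
support of $\chi$. Termwise estimation and integration by parts give
\begin{equation}\label{calc}
\|Q(-\partial)\chi\|_\infty\le[\chi],\qquad
\int e^{st}Q(-\partial)\chi\,dt=Q(s)\int e^{st}\chi\,dt\quad(s\in\mathbb C).
\end{equation}
This applies to
\[
D(s)=\sqrt s\sinh\sqrt s=\sum_{j\ge1}\frac{s^j}{(2j-1)!}
=s\prod_{l\ge1}\Big(1+\frac s{\lambda_l}\Big).
\]
It also applies to $D_n(s)=D(s)/(s+\lambda_n)$. For $n=0$ the Taylor
coefficients are $1/(2j+1)!$. For $n\ge1$ they are nonnegative by the product
formula, and they are at most those of $D$ because $\lambda_n\ge1$. Moreover,
$D_n(-\lambda_l)=0$ for $l\ne n$, and
$|D_n(-\lambda_n)|=|D'(-\lambda_n)|\ge1/2$.

Fix a test function $\chi\ge0$ supported in $(0,h/2)$ with integral $1$, and put
\[
\psi_n=\frac{D_n(-\partial)\chi}{D_n(-\lambda_n)\int e^{-\lambda_nt}\chi(t)\,dt}.
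\]
Then \eqref{calc} gives the biorthogonality relations and
$\|\psi_n\|_\infty\le2[\chi]e^{\lambda_nh/2}$. \qed

\section{Proof of Lemma \ref{ltest}}

By translation we may assume that $I=[0,\ell]$.

(i) This is a special case of the Clarkson--Erd\H{o}s--Schwartz theorem, and it
follows from Lemma \ref{lbi}. Let the finite sums
$z_j=\sum_nc_{jn}e^{-\lambda_nt}$ converge to $z$ in $L^2(I)$. Fix
$\delta\in(0,\ell)$ and apply Lemma \ref{lbi} with $h=\delta$. The coefficients
$c_{jn}=\int_0^\delta\psi_nz_j\,dt$ converge to limits $c_n$ as $j\to\infty$,
and $|c_{jn}|\le Ce^{\lambda_n\delta/2}$. By dominated convergence,
$z=\sum_nc_ne^{-\lambda_nt}$ a.e.\ on $(\delta,\ell)$. This series is
holomorphic for $\operatorname{Re}t>\delta$, and $\delta$ is arbitrary.

(ii) Since $e^{-a\cdot}\cG_0^av=\cG_0^0(e^{-a\cdot}v)$, it suffices to treat
$a=0$. Put $\Psi=D(-\partial)\chi$. By \eqref{calc} and $D(-\lambda_n)=0$, we
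have $\int_Iz\Psi\,dt=0$ for all $z\in\cN_I$. Hence
\begin{equation}\label{dual}
\Big|\int_I(\cG_0^0v)\,\Psi\,dt\Big|\le|I|^{1/2}\,[\chi]\,|\cG_0^0v|_{0,I}.
\end{equation}
For $\operatorname{Re}s>0$, the Laplace transform of $g$ is
$2s^{-1/2}\sum_{j\ge0}e^{-(2j+1)\sqrt s}=1/D(s)$. So, by \eqref{calc}, the
bounded continuous function $\tilde\chi(r)=\int_0^\infty g(t)\Psi(r+t)\,dt$
satisfies
\[
\int_\R e^{sr}\tilde\chi(r)\,dr=\frac1{D(s)}\int_\R e^{sr}\Psi(r)\,dr
=\int_\R e^{sr}\chi(r)\,dr,\qquad\operatorname{Re}s>0 .
\]
Uniqueness of the Fourier transform gives $\tilde\chi=\chi$. By Fubini's
theorem, the integral in \eqref{dual} equals $\int_Iv\chi\,dr$, which proves the
inequality. The last assertion follows by letting $\chi$ run through the
translates of an approximate identity. \qed

\end{document}
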